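\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Base}{\mathsf{Base}}
\newcommand{\Prox}{\mathsf{Prox}}
\newcommand{\cOne}{\text{\ding{172}}}
\newcommand{\cTwo}{\text{\ding{173}}}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{\strut\textit{#1}}\ }

\title{Optimal Accelerated Coordinate Methods for Convex Optimization
under $(H_0,H_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

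\begin{document}
\maketitle

\begin{abstract}
We study randomized coordinate methods for convex functions whose curvature is at most $H_0+H_1(f(x)-f^*)$. Let $R$ bound the initial distance to a minimizer, let $\Delta_0$ bound the initial gap, and put $\Lambda=1+\log(\Delta_0/\eps)$. Lobanov (2026a) reaches expected accuracy $\eps$ with $O(dR\sqrt{H_0/\eps}+(1+dR\sqrt{H_1})\Lambda)$ uniformly sampled partial derivatives. We reduce the expected number of queries to
\[
O\Big(d\Big[1+R\sqrt{H_0/\eps}+\min\big\{R\sqrt{H_1\Lambda},\,(H_1R^2)^{3/5}\big\}\Big]\Big).
\]
The second branch needs no gap bound. It answers, for expected query counts, a question left open in that work. For $H_0R^2\ge\eps$ and large dimension, we prove a lower bound of the same order for methods that move only in revealed coordinates. Under the weaker block-wise assumption and arbitrary sampling, we also replace $\Lambda$ by $\sqrt\Lambda$, with a fixed query budget and an additive term free of curvature constants, and we give a gap-independent rate. The one-block case determines the full-gradient complexity up to absolute constants, for deterministic and randomized methods alike.
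\end{abstract}

\section{Introduction}

First-order methods are usually analyzed with a single bound on the curvature of the objective. For losses built from exponentials, such as Poisson regression and the duals of entropy-regularized linear programs, no such bound exists. These losses are sharply curved where they are large and much flatter near a solution. The $(H_0,H_1)$-smoothness condition
\[
\norm{\nabla^2f(x)}\le H_0+H_1\big(f(x)-f^*\big)
\]
describes this behavior.

\citet{lob} showed that the condition is compatible with acceleration. His main theorem treats full gradients, uniformly sampled coordinates and non-uniformly sampled coordinates through one block method. Its query bound is
\begin{equation}\label{eq:old}
O\Big(R\sqrt{K_0/\eps}+\big(1+R\sqrt{K_1}\big)\Lambda\Big),
\qquad \Lambda:=1+\log\frac{\Delta_0}{\eps},
\end{equation}
where $K_j=H_j$ for full gradients and $K_j=d^2H_j$ for uniform coordinates. The factor $\Lambda$ can be large. At distance $R$ from a minimizer the gap may be exponential in $R\sqrt{H_1}$, and the second term of \eqref{eq:old} is then $dH_1R^2$ for uniform coordinates. With full gradients, the same paper avoids this growth and obtains the gap-independent term $(H_1R^2)^{3/5}$. It leaves the coordinate counterpart open. We therefore ask:
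\begin{center}
\emph{What is the true cost of a large initial gap\\
when each query reveals one random block of the gradient?}
\end{center}

One could query each point until every coordinate has appeared and then run a full-gradient method. This costs a factor $\log d$. If only coordinate-wise smoothness is known, it also costs a power of $d$, because the global constants can be as large as the sums of the coordinate constants. A direct adaptation is difficult for a different reason. The gap-independent method shortens a step after seeing a large gradient, and doing so to a sampled block biases the update.

We avoid this bias and show that, under uniform sampling, the correct factor in place of $\Lambda$ is
\[
\sqrt{\min\{\Lambda,\ (H_1R^2)^{1/5}\}}.
\]

\section{Related Work and Main Contributions}

Table~\ref{tab} compares our bounds with the closest earlier ones.

\begin{table}[ht]
\centering\small
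\caption{Query bounds for expected accuracy $\eps$, omitting the $H_0$-dependent term. Here $\kappa=H_1R^2\ge1$, $K_1R^2\ge1$, and $\nu=1/\min_\xi p_\xi$. The budget column says whether the number of queries is bounded surely or in expectation.}
\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Sampling & Bound & Budget\\
\midrule
\citet[Thm.~12]{lob} & any blocks & $R\sqrt{K_1}\,\Lambda$ & fixed\\
Theorem~\ref{thm:block} & any blocks & $R\sqrt{K_1\Lambda}+\nu\Lambda\log^2(2\nu)$ & fixed\\
Theorem~\ref{thm:free} & any blocks & $(K_1R^2)^{3/5}+\nu(K_1R^2)^{1/5}\log^2(2\nu)$ & expected\\
\midrule
\citet[Thm.~6]{lob} & uniform & $d\sqrt\kappa\,\Lambda$ & fixed\\
Theorem~\ref{thm:unif} & uniform & $d\min\{\sqrt{\kappa\Lambda},\kappa^{3/5}\}$ & expected\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Full-gradient methods.}
Besides \eqref{eq:old}, \citet{lob} proves a lower bound of order $\sqrt\kappa/\log^{3/2}(8\kappa)$ for linear-span methods when the initial gap is at most $4\eps$. His Appendix~F proves the gap-independent bound $\kappa^{3/5}$ and matches it for deterministic methods when $H_0R^2=\eps$. The balance that produces $\sqrt{\kappa\Lambda}$ is visible in the full-gradient query count of that appendix, although the rate is not stated there. For the smaller $(L_0,L_1)$-smooth class, \citet{rud} determine the complexity up to logarithms, both for bounded and for unrestricted initial gaps. Our lower bound has no logarithmic loss, covers every $\Delta_0\ge4\eps$ and every $H_0$, and applies to randomized methods.

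\paragraph{Coordinate methods.}
With fixed coordinate constants, acceleration and square-root importance sampling go back to \citet{nes}, \citet{az16} and \citet{ns}. Under gap-dependent curvature, \citet{pod} give a sparse accelerated block method with the same polynomial dependence as \eqref{eq:old}. \citet{lobb} obtains the term $d\sqrt\kappa\,\Lambda$ from comparisons of function values. We know of no earlier result for sampled blocks that lowers the factor $\Lambda$, other than by reconstructing every gradient. Theorems~\ref{thm:block} and~\ref{thm:free} do so for arbitrary sampling. Theorem~\ref{thm:unif} attains the optimal order for uniform sampling.

\paragraph{Origin of the techniques.}
We use the method behind \eqref{eq:old} as a subroutine. Our outer update is the hybrid proximal extragradient step of \citet{ss}. Solving its subproblem by a method for small gradients follows \citet{gkm}, and our inner solver uses accumulative regularization \citep{az18,loz}. The initialization builds on the margin argument of \citet[Appendix~F]{lob}. We make it unbiased with the coupled-chain estimator of \citet{gr}, in the independent Metropolis--Hastings form of \citet{mid}. Our hard function modifies the smoothed maximum with geometric weights of \citet[Theorem~19]{lob}. The random rotation and the radial term that neutralizes distant queries are standard devices; see \citet{ws} and \citet{car}.

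\section{Problem setup}

We minimize $f:\mathbb R^d\to\mathbb R$ from an initial point $x^0$. Norms are Euclidean, $B(x,r)$ is a closed ball, and $F:=f-f^*$. All constants in $O(\cdot)$ are absolute.

\begin{assumption}[Convexity]\label{as:cvx}
The function $f$ is convex and differentiable. It has a minimizer $x^*$ with $\norm{x^0-x^*}\le R$, where $R>0$ is known.
\end{assumption}

We use the first-order smoothness conditions of \citet{lob}. Put $c_*=1/(2\sqrt3+\sqrt6)>1/6$ and read $c_*/0$ as $\infty$.

\begin{assumption}[$(H_0,H_1)$-smoothness]\label{as:glob}
We have $H_0>0$, $H_1\ge0$, and for all $x$ and all $\norm h\le c_*/\sqrt{H_1}$,
\[
f(x+h)\le f(x)+\inner{\nabla f(x)}h+\big(H_0+H_1F(x)\big)\norm h^2 .
\]
\end{assumption}

Split the coordinates into $n$ blocks. Let $U_\xi$ embed block $\xi$ into $\mathbb R^d$, and let $\nabla_\xi f=U_\xi^\top\nabla f$.

\begin{assumption}[Block $(H_0,H_1)$-smoothness]\label{as:block}
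For each block $\xi$, all $x$ and all $\norm h\le c_*/\sqrt{H_{1,\xi}}$,
\[
f(x+U_\xi h)\le f(x)+\inner{\nabla_\xi f(x)}h+\big(H_{0,\xi}+H_{1,\xi}F(x)\big)\norm h^2 .
\]
\end{assumption}

Fix positive probabilities $p_1,\dots,p_n$. A \emph{query} at $y$ draws a fresh index $\xi\sim p$ and returns $(\xi,\nabla_\xi f(y))$. Our methods use neither function values nor $f^*$. We call $K_0>0$ and $K_1\ge0$ \emph{effective constants} if $H_{j,\xi}\le K_jp_\xi^2$ for all $j$ and $\xi$. We write
\[
\nu:=\frac1{\min_\xi p_\xi},\qquad \kappa:=H_1R^2,\qquad Q:=\frac{H_0R^2}{\eps}.
\]
The \emph{uniform setting} means Assumption~\ref{as:glob} with singleton blocks and $p_i=1/d$. In that setting $K_j=d^2H_j$ and $\nu=d$. A gap bound is a known number $\Delta_0\ge\max\{F(x^0),\eps\}$. If none is given, we set $\Delta_0=\Lambda=\infty$.

A \emph{sweep} of length $\ell$ at $z$ makes $\ell$ queries at $z$. It returns the vector $\tilde g$ that equals $\nabla f(z)$ on the blocks drawn and is zero elsewhere, so $\norm{\tilde g}\le\norm{\nabla f(z)}$. The sweep is \emph{complete} if every block was drawn.

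Our proofs rely on two earlier results.

\begin{proposition}[{\citealp[Theorem~12 and Lemma~21]{lob}}]\label{prop:base}
\leavevmode
\begin{enumerate}
\item[(i)] There is a method $\Base(f,z,D,E,\delta)$, also given $K_0,K_1$, whose number of queries is fixed by its numerical inputs and is
\[
O\Big(D\sqrt{K_0/\delta}+\big(1+D\sqrt{K_1}\big)\big(1+\log(E/\delta)\big)\Big)
\qquad(0<\delta\le E).
\]
Suppose that $f$ is convex and differentiable, satisfies Assumption~\ref{as:block} with effective constants $K_0,K_1$, has a minimizer in $B(z,D)$, and has $F(z)\le E$. Then the output has expected gap at most $\delta$. For $n=1$ the method is deterministic.
\item[(ii)] Under Assumptions~\ref{as:cvx} and~\ref{as:glob}, every $z$ satisfies
\[
F(z)\le H_0\norm{z-x^*}^2\exp\big(2\sqrt{H_1}\,\norm{z-x^*}\big).
\]
\end{enumerate}
\end{proposition}

The updates of $\Base$ are steps in the sampled block, averages, and projections onto $B(z,3D)$. They remain well defined when the supplied bounds are wrong.

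\section{Accelerated Algorithms}

We first treat a known gap bound, then remove it, and finally sharpen both results in the uniform setting. Full proofs are in Appendix~\ref{app:upper}.

\subsection{Block-Coordinate Setup}

The factor $\Lambda$ in \eqref{eq:old} matters only while the gap exceeds
\[
\beps:=\eps+K_0/K_1 .
\]
Here we take $K_1\ge R^{-2}$, enlarging $K_1$ if necessary. Algorithm~\ref{alg:outer} brings the gap close to $\beps$, and one call to $\Base$ completes the run. The routine $\Prox(x,v,A)$ is specified in Appendix~\ref{app:prox}. Starting from $x$, it looks for a point at which $Af+\frac12\norm{\cdot-v}^2$ has a small gradient.

\begin{algorithm}[ht]
\caption{Verified Proximal Method}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $x^0$, $R$, a number $\Delta\ge\beps$, an integer $T\ge\max\{4,\,2+2\log_2(\Delta/\beps)\}$, a sweep rule
\STATE Set $\rho\gets R/\sqrt T$, $x_0\gets x^0$, $v_0\gets x^0$, $A_0\gets\rho^2/\Delta$, $\bar A\gets\rho^2/\beps$
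\FOR{$k=0,\dots,T-1$}
\STATE Compute $z\gets\Prox(x_k,v_k,A_k)$ and a sweep $\tilde g$ at $z$, which the rule may discard
\IF{the sweep is kept, $\norm{A_k\tilde g+z-v_k}\le\rho$, and $A_k\norm{\tilde g}\le13\rho$}
\STATE Accept: $x_{k+1}\gets z$, $v_{k+1}\gets v_k-A_k\tilde g$, $A_{k+1}\gets2A_k$
\STATE If $A_k\ge\bar A$, \textbf{return} $z$
\ELSE
\STATE Reject: $x_{k+1}\gets x_k$, $v_{k+1}\gets v_k$, $A_{k+1}\gets A_k/2$
\ENDIF
\ENDFOR
\STATE Report failure
\end{algorithmic}
\end{algorithm}

The bound \eqref{eq:old} pays for the whole radius $R$ at every halving of the gap. Each round of Algorithm~\ref{alg:outer} pays only for the radius $\rho=R/\sqrt T$. This is enough when $A_kF(x_k)\le64\rho^2$. The method cannot check that condition, since $f^*$ is unknown. It checks the result of the round instead, so a failed inner run never moves the iterates.

\begin{theorem}[Block-coordinate complexity]\label{thm:block}
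Suppose Assumptions~\ref{as:cvx} and~\ref{as:block} hold and a finite gap bound $\Delta_0$ is given. Algorithm~\ref{alg:outer}, followed by $\Base$, gives a point $\hat x$ with $\E F(\hat x)\le\eps$. On every run the number of queries is
\[
\boxed{N=O\Big(R\sqrt{\frac{K_0}{\eps}}+R\sqrt{K_1\Lambda}+\nu\Lambda\log^2(2\nu)\Big).}
\]
\end{theorem}

The assumptions, oracle and form of guarantee are those of \eqref{eq:old}. The term $R\sqrt{K_1}\Lambda$ is divided by a factor of order $\min\{\sqrt\Lambda,\ R\sqrt{K_1}/(\nu\log^2(2\nu))\}$. Both budgets are known in advance, so one can always run the cheaper method.

\paragraph{Proof sketch.}
The potential $\frac12\norm{v_k-x^*}^2+\frac12A_kF(x_k)$ changes by at most $\rho^2-\frac14A_kF(x_k)$ in every round, accepted or not. Hence $A_kF(x_k)\le64\rho^2$ in at least seven eighths of the rounds. Nearly all of those rounds are accepted, so $A_k$ grows geometrically. It suffices to take $T=O(\Lambda)$ rounds, each with leading cost $\rho\sqrt{K_1}$.

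\subsection{Rates without an Initial Gap Bound}

At a point with a very large gradient, the gradient separates the point from $x^*$ by a margin. Normalized steps exploit this margin, but normalizing a sampled gradient changes its mean direction. Algorithm~\ref{alg:init} corrects the direction exactly. It uses independent copies of a random vector $Z(w)$ whose mean is a positive multiple of $\nabla f(w)$. For a threshold $\Theta>0$, write
\[
|z|_\Theta:=\max\{\norm z,\Theta\},\qquad h(z):=z/|z|_\Theta .
\]

\begin{algorithm}[ht]
\caption{Debiased Clipped Initialization}\label{alg:init}
\begin{algorithmic}[1]
\REQUIRE A sampler $Z(\cdot)$, $x^0$, $R$, a margin $r$, a threshold $\Theta$
\STATE Set $w_0\gets x^0$ and $I\gets\lceil256R^2/r^2\rceil$, and draw $\iota$ uniformly from $\{1,\dots,I\}$
\STATE When the loop requests its $\iota$-th copy of $Z$ overall, stop and \textbf{return} the current $w_k$
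\FOR{$k=0,1,\dots$}
\STATE Draw copies $Z_0,Z_1,\dots$ of $Z(w_k)$ and independent uniform $\omega_1,\omega_2,\ldots\in(0,1)$, up to the first index $\sigma\ge1$ with $\omega_\sigma|Z_0|_\Theta\le|Z_\sigma|_\Theta$
\STATE Set $Y_1\gets Z_1$. For $2\le t<\sigma$, set $Y_t\gets Z_t$ if $\omega_t|Y_{t-1}|_\Theta\le|Z_t|_\Theta$, and $Y_t\gets Y_{t-1}$ otherwise
\STATE Set $D_k\gets\sigma h(Z_0)-\sum_{t=1}^{\sigma-1}h(Y_t)$
\STATE Let $w_{k+1}$ be the projection of $w_k-\frac r{16}D_k$ onto $B(x^0,R)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Block-coordinate complexity without a gap bound]\label{thm:free}
Suppose Assumptions~\ref{as:cvx} and~\ref{as:block} hold. A method built from Algorithm~\ref{alg:init}, Algorithm~\ref{alg:outer} and $\Base$ returns $\hat x$ with $\E F(\hat x)\le\eps$ and
\[
\boxed{\E N=O\Big(R\sqrt{\frac{K_0}{\eps}}+(K_1R^2)^{3/5}+\nu(1+K_1R^2)^{1/5}\log^2(2\nu)\Big).}
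\]
\end{theorem}

\paragraph{Proof sketch.}
The mean of $D_k$ is parallel to the gradient. Its second moment and its sampling cost can be large, but the expected progress toward $x^*$ is then large in the same proportion. After $O(K_1R^2/\lambda^2)$ queries the logarithm of the remaining gap ratio is of order $\lambda$. Algorithm~\ref{alg:outer} then has leading cost $R\sqrt{K_1\lambda}$. The two costs balance at $\lambda=(K_1R^2)^{1/5}$.

\subsection{Coordinate Setup}

In the uniform setting, the additive terms disappear and the dependence on $d$ is exactly linear.

\begin{theorem}[Coordinate complexity]\label{thm:unif}
Suppose Assumptions~\ref{as:cvx} and~\ref{as:glob} hold, coordinates are sampled uniformly, and $\Delta_0\in[\eps,\infty]$ is a gap bound. There is a method that returns $\hat x$ with $\E F(\hat x)\le\eps$ and
\[
\boxed{\E N=O\Big(d\Big[1+\sqrt{\frac{H_0R^2}{\eps}}+\min\Big\{\sqrt{H_1R^2\Lambda},\ (H_1R^2)^{3/5}\Big\}\Big]\Big).}
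\]
More precisely, $\Pr(N>jN_0)\le(3/4)^j$ for all integers $j\ge1$, with $N_0$ of the displayed order.
\end{theorem}

For $\Delta_0=\infty$ this is the order $d\kappa^{3/5}$ whose attainability is left open after Corollary~20 of \citet{lob}. Our count is in expectation, and so is the lower bound below.

\paragraph{Proof sketch.}
We never wait for a complete sweep. Algorithm~\ref{alg:init} uses sweeps of length $d$ as its samples. Algorithm~\ref{alg:outer} tolerates a small relative error, so sweeps of length $O(d\log T)$ suffice. One longer sweep at the end makes a false certificate too unlikely to affect the expected gap.

\section{Lower Bounds for the $H_1$-Dependence}

\paragraph{Method classes.}
A \emph{first-order method} may use randomness, query any point, and observe both $f$ and $\nabla f$. A uniformly sampled coordinate method is \emph{support-preserving} if its queries and output differ from $x^0$ only in coordinates where it has seen a nonzero partial derivative. This restriction is the one used by \citet{lob}. Our methods obey it: every projection and quadratic penalty is centered at a point that already obeys it.

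For $H_0,H_1>0$, put
\begin{equation}\label{eq:C}
L:=\log\Big(e+\frac{H_1\eps}{H_0}\Big),\qquad
\mathcal C:=\min\Big\{\sqrt{\kappa\Lambda},\ \kappa^{3/5},\ \frac{\kappa}{L^2}\Big\},\qquad
m_*:=\Big\lfloor\max\Big\{\frac{\sqrt Q}{160},\frac{\mathcal C}{2^{12}}\Big\}\Big\rfloor .
\end{equation}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\Delta_0\in[4\eps,\infty]$. Consider methods that achieve $\E F(\hat x)\le\eps$ on all $f$ satisfying Assumptions~\ref{as:cvx} and~\ref{as:glob} with $F(x^0)\le\Delta_0$.
\begin{enumerate}
\item[(i)] In all sufficiently large dimensions, every such first-order method has $\E N\ge3m_*/8$ on some instance.
\item[(ii)] For $d\ge m_*$, every such support-preserving coordinate method has $\E N\ge dm_*/2$ on some instance.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. If $H_0R^2\ge\eps$, then $L\le\log(e+\kappa)$, so $\kappa^{3/5}=O(1+\kappa/L^2)$. Theorem~\ref{thm:unif} is then optimal in its class, up to an absolute constant, whenever $d\ge m_*\ge1$. With full gradients no restriction on $H_0$ is needed.

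\begin{corollary}[Full-gradient complexity]\label{cor:full}
Let $\Delta_0\in[4\eps,\infty]$, and let $N^*$ be the minimax number of first-order queries, taken over all dimensions. For deterministic and for randomized methods, $1+N^*$ is within absolute constant factors of $1+\sqrt Q+\mathcal C$.
\end{corollary}

\section{Extension to Non-Uniform Sampling}

For singleton blocks, let $S_j:=\sum_i\sqrt{H_{j,i}}$ and suppose $S_0,S_1>0$. We add a uniform component to the importance sampling of \citet{lob}:
\[
p_i=\frac13\Big(\frac1d+\frac{\sqrt{H_{0,i}}}{S_0}+\frac{\sqrt{H_{1,i}}}{S_1}\Big).
\]
Then $\nu\le3d$, and $K_j=9S_j^2$ are effective constants. Substitution in Theorems~\ref{thm:block} and~\ref{thm:free} gives the following.

\begin{corollary}[Non-uniform coordinate complexity]
Under Assumptions~\ref{as:cvx} and~\ref{as:block}, expected accuracy $\eps$ is reached with
\[
\boxed{O\Big(\frac{RS_0}{\sqrt\eps}+RS_1\sqrt\lambda+d\lambda\log^2(2d)\Big)}
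\]
queries. This holds on every run with $\lambda=\Lambda$, and in expectation with $\lambda=1+(RS_1)^{2/5}$.
\end{corollary}

\section{Discussion and Future Work}

Theorems~\ref{thm:free} and~\ref{thm:unif} bound the expected number of queries, whereas \eqref{eq:old} is a fixed budget. When $\Delta_0$ is finite, both guarantees can be had at once: abort our method at the budget of $\Base$, and run $\Base$ in that case. This at most doubles the expected cost and gives expected gap at most $2\eps$. We do not know whether the order $d\kappa^{3/5}$ is attainable with a fixed budget and an expected-gap guarantee together.

Two further questions remain. We have not shown that the additive terms in Theorems~\ref{thm:block} and~\ref{thm:free} are necessary. Also, with equal coordinate constants the leading term of Theorem~\ref{thm:free} is $d^{6/5}\kappa^{3/5}$, compared with $d\kappa^{3/5}$ under Assumption~\ref{as:glob}. It is open whether coordinate-wise smoothness really costs this extra power of $d$.

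\section{Conclusion}

Under uniform coordinate sampling, the cost of a large initial gap grows like the square root of its logarithm and stops growing at $d(H_1R^2)^{3/5}$. Both regimes have matching lower bounds. The same two algorithms improve the accelerated block-coordinate rate under arbitrary sampling when the curvature term dominates the cost of visiting all blocks.

\appendix

\section{Missing Proofs: The Upper Bounds}\label{app:upper}

\paragraph{Proof outline.}
We analyze the inner routine and then Algorithm~\ref{alg:outer}, which gives Theorem~\ref{thm:block}. Next we analyze Algorithm~\ref{alg:init} and prove Theorem~\ref{thm:free}. The uniform and full-gradient cases come last. We assume $K_1\ge R^{-2}$; enlarging $K_1$ to this value does not change the order of the bounds in Theorems~\ref{thm:block} and~\ref{thm:free}.

\subsection{The Inner Routine}\label{app:prox}

The first estimate is a block form of the gradient bound in \citet[Lemma~13]{lob}.

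\begin{lemma}[Gradient bound]\label{lem:grad}
Under Assumptions~\ref{as:cvx} and~\ref{as:block}, $\norm{\nabla f(x)}^2\le49F(x)(K_0+K_1F(x))$. Under Assumption~\ref{as:glob}, the same holds with $H_j$ in place of $K_j$.
\end{lemma}

\begin{proof}
We may assume $F=F(x)>0$. Put $H=p_\xi^2(K_0+K_1F)$ and $t=\frac16\sqrt{F/H}$, so that $t\le c_*/\sqrt{H_{1,\xi}}$. A step of length $t$ against $\nabla_\xi f(x)$ gives
\[
0\le F-t\norm{\nabla_\xi f(x)}+F/36 .
\]
Hence $\norm{\nabla_\xi f(x)}\le7\sqrt{FH}$. Square, sum over $\xi$, and use $\sum_\xi p_\xi^2\le1$. The second claim is the case of one block.
\end{proof}

We now define $\Prox(x,v,A)$. Put $G=\nu+\rho\sqrt{K_1}$. Let $J=\lceil\log_2(6G)\rceil$ in general, and $J=\lceil\log_2(6G/d)\rceil$ in the uniform setting. For $0\le j\le J$, let
\[
\epsilon_j=\frac{\rho\,8^{-j}}{32},\qquad E_j=\frac{4^j\epsilon_j^2}2,\qquad
\delta_j=\frac{2^{-18}}{(j+1)^2},\qquad K_0^{(j)}=67\rho^2K_1+4^j\nu^2 .
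\]
The routine computes
\begin{align*}
\phi_0&=AF+\tfrac12\norm{\cdot-v}^2,&
z_0&=\Base(\phi_0,x,12\rho,65\rho^2,\delta_0E_0),\\
\phi_j&=\phi_{j-1}+\tfrac32\,4^{j-1}\norm{\cdot-z_{j-1}}^2,&
z_j&=\Base(\phi_j,z_{j-1},\epsilon_{j-1},E_{j-1},\delta_jE_j),
\end{align*}
and returns $z_J$. Call $j$ is given the constants $(K_0^{(j)},K_1)$. One query to $f$ yields one block gradient of $\phi_j$, without knowledge of $f^*$.

\begin{lemma}[Inner routine]\label{lem:prox}
The routine makes $O(\rho\sqrt{K_1}+\nu\log^2(2\nu))$ queries. In the uniform setting it makes $O(\rho\sqrt{K_1}+d)$ queries. Suppose that $\norm{x-v}\le\rho$, $AK_0\le2\rho^2K_1$ and $AF(x)\le64\rho^2$. Then, with probability at least $1-2^{-17}$, its output $z$ satisfies
\begin{equation}\label{eq:prox}
\norm{A\nabla f(z)+z-v}\le\rho/2,\qquad \norm{z-v}\le12\rho .
\end{equation}
\end{lemma}

\begin{proof}
The function $\phi_j$ is $4^j$-strongly convex. Let $u_j$ be its minimizer and $\phi_j^*$ its minimum. Say that call $j$ \emph{succeeds} if $\phi_j(z_j)-\phi_j^*\le E_j$. In that case $\norm{z_j-u_j}\le\epsilon_j$.

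\step{1. The inputs of each call are valid.}
We have $0\le\phi_0^*\le\phi_0(x)\le\frac{129}2\rho^2$. Hence both $\norm{x-u_0}$ and $\norm{v-u_0}$ are at most $\sqrt{129}\,\rho$, and call $0$ has a valid radius and gap.

Let $j\ge1$ and suppose that all earlier calls succeeded. Adding $\phi_j(u_j)\le\phi_j(u_{j-1})$ and $\phi_{j-1}(u_{j-1})\le\phi_{j-1}(u_j)$ gives
\[
\norm{u_j-z_{j-1}}\le\norm{u_{j-1}-z_{j-1}}\le\epsilon_{j-1}.
\]
Moreover,
\[
\phi_{j-1}^*\le\phi_j^*\le\phi_j(z_{j-1})=\phi_{j-1}(z_{j-1})\le\phi_{j-1}^*+E_{j-1}.
\]
Thus call $j$ has a valid radius and gap, and $\phi_j^*\le\phi_0^*+\sum_iE_i\le65\rho^2$.

Since $AF\le\phi_j$, the quadratic coefficient in the block model of $\phi_j$ is at most
\begin{equation}\label{eq:coef}
AH_{0,\xi}+65\rho^2H_{1,\xi}+4^j+H_{1,\xi}(\phi_j-\phi_j^*).
\end{equation}
This also holds for $j=0$. Dividing by $p_\xi^2$ shows that $(K_0^{(j)},K_1)$ are effective constants for $\phi_j$. By Proposition~\ref{prop:base}(i) and Markov's inequality, call $j$ fails with conditional probability at most $\delta_j$. Finally, $\sum_j\delta_j<2^{-17}$.

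\step{2. The final gradient.}
Suppose that all calls succeed. Lemma~\ref{lem:grad} gives
\[
\norm{\nabla\phi_J(z_J)}^2\le49E_J\big(K_0^{(J)}+K_1E_J\big)
\le49\cdot\frac{\rho^216^{-J}}{2048}\cdot68\cdot4^JG^2\le2\rho^24^{-J}G^2 .
\]
In the uniform setting, \eqref{eq:coef} holds for displacements in every direction. The second part of Lemma~\ref{lem:grad} then replaces $G$ by $G/d$. In both cases the choice of $J$ gives $\norm{\nabla\phi_J(z_J)}\le\rho/4$.

Next, $\norm{z_{j+1}-z_j}\le\epsilon_{j+1}+\epsilon_j$, so $\norm{z_J-z_j}\le\frac97\epsilon_j$. Therefore
\[
\norm{\nabla\phi_0(z_J)}\le\frac\rho4+\sum_{j<J}3\cdot4^j\cdot\frac97\epsilon_j
\le\frac\rho4+\frac{54}{7}\cdot\frac\rho{32}\le\frac\rho2 .
\]
Strong convexity gives $\norm{z_J-u_0}\le\rho/2$. Hence $\norm{z_J-v}\le(\frac12+\sqrt{129})\rho\le12\rho$.

\step{3. Number of queries.}
By Proposition~\ref{prop:base}(i), call $j$ costs $O((j+1)(2^{-j}G+\nu))$. The total is $O(G+\nu J^2)$. Use $\log^2u\le u$ with $u=G/\nu\ge1$. This gives $\nu J^2=O(G+\nu\log^2(2\nu))$ in general, and $\nu J^2=O(G)$ in the uniform setting.
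\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}

In Algorithm~\ref{alg:outer}, the acceptance test ensures $\norm{x_k-v_k}\le\rho$. Until a point is returned, we also have $A_k<2\bar A$, and hence $A_kK_0\le2\rho^2K_1$.

Call round $k$ \emph{heavy} if $A_kF(x_k)>64\rho^2$. Call it \emph{unlucky} if it is not heavy and either \eqref{eq:prox} fails or its sweep is discarded. Call a sweep at $z$ \emph{accurate} if
\[
\norm{\tilde g-\nabla f(z)}\le\theta\norm{\tilde g},\qquad\theta:=\frac1{256\sqrt T}.
\]

\begin{lemma}[Outer loop]\label{lem:outer}
Suppose that $F(x^0)\le\Delta$ and that all kept sweeps are accurate. Then any returned point $z$ satisfies
\begin{equation}\label{eq:cert}
\norm{z-x^*}\le3R,\qquad\norm{\nabla f(z)}\le14\sqrt T\,\beps/R .
\end{equation}
If in addition at most $T/8$ rounds are unlucky, then a point is returned.
\end{lemma}

\begin{proof}
\step{1. The potential.}
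Let $\Phi_k=\frac12\norm{v_k-x^*}^2+\frac12A_kF(x_k)$. Then $\Phi_0\le\frac12R^2+\frac12\rho^2\le R^2$. We prove by induction that
\begin{equation}\label{eq:pot}
\Phi_{k+1}\le\Phi_k-\tfrac14A_kF(x_k)+\rho^2 .
\end{equation}
Since $T\rho^2=R^2$, the earlier instances of \eqref{eq:pot} give $\Phi_k\le2R^2$ and $\norm{v_k-x^*}\le2R$.

A rejection halves $A_k$, so \eqref{eq:pot} is immediate. On acceptance, $\norm{z-v_k}\le14\rho\le7R$, so $\norm{z-x^*}\le9R$. Then
\begin{align*}
\tfrac12\norm{v_{k+1}-x^*}^2-\tfrac12\norm{v_k-x^*}^2
&\overset{\cOne}{=}\tfrac12\norm{v_{k+1}-z}^2-\tfrac12\norm{v_k-z}^2-A_k\inner{\tilde g}{z-x^*}\\
&\overset{\cTwo}{\le}\tfrac12\rho^2-A_kF(z)+13\theta\rho\cdot9R
\ \le\ \rho^2-A_kF(z).
\end{align*}
Here $\cOne$ expands the squares using $v_{k+1}=v_k-A_k\tilde g$. Step $\cTwo$ uses the two acceptance tests, accuracy and convexity. As $\frac12A_{k+1}F(x_{k+1})=A_kF(z)$, we obtain \eqref{eq:pot}.

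\step{2. The returned point.}
If round $k$ returns $z$, then $\norm{z-x^*}\le\rho+\norm{v_{k+1}-x^*}\le3R$. Also $\norm{\nabla f(z)}\le13(1+\theta)\rho/\bar A\le14\beps/\rho$. This proves \eqref{eq:cert}.

\step{3. Termination.}
Suppose that no point is returned. Summing \eqref{eq:pot} gives $\sum_{k<T}A_kF(x_k)\le8T\rho^2$, so at most $T/8$ rounds are heavy. In a round that is neither heavy nor unlucky, \eqref{eq:prox} gives
\[
A_k\norm{\tilde g}\le A_k\norm{\nabla f(z)}\le13\rho,\qquad
\norm{A_k\tilde g+z-v_k}\le\rho/2+13\theta\rho\le\rho .
\]
Such a round is accepted. There are thus at most $T/4$ rejections, and $A_T\ge2^{T/2}A_0\ge2\bar A$. This contradicts $A_T<2\bar A$.
\end{proof}

Suppose that each sweep is discarded with conditional probability at most $2^{-17}$. By Lemma~\ref{lem:prox}, each round is then unlucky with conditional probability at most $2^{-16}$. A union bound over sets of rounds gives
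\begin{equation}\label{eq:unlucky}
\Pr(\text{more than $T/8$ rounds are unlucky})\le2^T\,(2^{-16})^{T/8}=2^{-T}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Take $\Delta=\max\{\Delta_0,\beps\}$ and $T=\lceil4\Lambda\rceil$. This $T$ is allowed because $\Delta/\beps\le\Delta_0/\eps$. Use sweeps of length $\ell=\lceil\nu\log(2^{17}n)\rceil$ and discard the incomplete ones. A sweep is discarded with probability at most $ne^{-\ell/\nu}\le2^{-17}$, and kept sweeps are exact.

By Lemma~\ref{lem:outer} and \eqref{eq:unlucky}, failure is reported with probability at most $2^{-T}\le\eps/(2\Delta_0)$. In that case output $x^0$. Otherwise, \eqref{eq:cert} and convexity give $F(z)\le42\sqrt T\beps$, and we output
\[
\Base\big(f,z,3R,42\sqrt T\beps,\eps/2\big).
\]
The expected gap is at most $\eps/2+\eps/2$.

We have $\log(\beps/\eps)\le\sqrt{K_0/(K_1\eps)}$, since $\log(1+u)\le\sqrt u$. The last call therefore costs
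\begin{equation}\label{eq:finish}
O\big(R\sqrt{K_0/\eps}+R\sqrt{K_1}\log T\big).
\end{equation}
By Lemma~\ref{lem:prox} and $n\le\nu$, the $T$ rounds cost
\begin{equation}\label{eq:rounds}
O\big(R\sqrt{K_1T}+\nu T\log^2(2\nu)\big).
\end{equation}
Adding the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{lemma}[Debiased clipping]\label{lem:debias}
Let $Z$ take finitely many values, with $\norm Z\le M$. Put $W=\max\{M,\Theta\}/\E|Z|_\Theta\ge1$. Then one iteration of Algorithm~\ref{alg:init} produces $\sigma$ and $D$ with
\[
\E D=\frac{\E Z}{\E|Z|_\Theta},\qquad\E\norm D^2\le16W,\qquad\E[\sigma+1]\le2W .
\]
If $M\le\Theta$, then $\sigma=1$ and $\norm D\le1$.
\end{lemma}

\begin{proof}
\step{1. Moments.}
Given $Z_0$, the index $\sigma$ is geometric with success probability
\[
a=\E\big[\min\{1,|Z_1|_\Theta/|Z_0|_\Theta\}\,\big|\,Z_0\big]\ge1/W .
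\]
Hence $\E[\sigma+1]\le W+1\le2W$. Also $a\ge\Pr(|Z_1|_\Theta\ge|Z_0|_\Theta\mid Z_0)$. As $Z_0$ and $Z_1$ have the same law, it follows that $\Pr(a\le u)\le u$ for all $u>0$. Therefore
\[
\E\sigma^2\le2\,\E a^{-2}=2\Big(1+\int_1^W2t\Pr(1/a>t)\,dt\Big)\le4W .
\]
Since $\norm D\le2\sigma$, the second-moment bound follows. If $M\le\Theta$, all weights equal $\Theta$, so $\sigma=1$ and $D=h(Z_0)$.

\step{2. Mean.}
Continue the sequences $Z_t$, $\omega_t$ and $Y_t$ indefinitely. Let $X_0=Z_0$. For $t\ge1$, let $X_t=Z_t$ if $\omega_t|X_{t-1}|_\Theta\le|Z_t|_\Theta$, and $X_t=X_{t-1}$ otherwise. Then $Y_t$ has the law of $X_{t-1}$.

For $1\le t<\sigma$ we have $X_t=Z_0$ and $|Y_t|_\Theta<|Z_0|_\Theta$. So both chains move to $Z_\sigma$ at time $\sigma$, and they agree afterwards. Thus
\[
D=h(X_0)+\sum_{t\ge1}\big(h(X_t)-h(Y_t)\big).
\]
The partial sums are bounded by $2\sigma$, and their expectations telescope. By dominated convergence, $\E D=\lim_t\E h(X_t)$.

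Let $P$ be the law of $Z$, and put $\pi(z)=|z|_\Theta P(z)/\E|Z|_\Theta$. Under $\pi$, the probability of a move from $z$ to $z'\ne z$ is proportional to $P(z)P(z')\min\{|z|_\Theta,|z'|_\Theta\}$. This is symmetric, so $\pi$ is stationary. At each step the event $\omega_t\max\{M,\Theta\}\le|Z_t|_\Theta$ has probability $1/W$ and sends every state to $Z_t$. Hence $X_t$ couples with a stationary copy, and the limit equals $\sum_z\pi(z)h(z)=\E Z/\E|Z|_\Theta$.
\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Suppose that, at every $w$, the vector $Z(w)$ takes finitely many values, $\norm{Z(w)}\le M(w)$, and $\inner{\E Z(w)}{w-x^*}\ge0$. Suppose also that
\[
\inner{\E Z(w)}{w-x^*}\ge rM(w)\qquad\text{whenever }M(w)>\Theta .
\]
Then Algorithm~\ref{alg:init} uses at most $\lceil256R^2/r^2\rceil$ copies. Its output $w\in B(x^0,R)$ satisfies $M(w)\le\Theta$ with probability at least $3/4$.
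\end{lemma}

\begin{proof}
Put $\gamma=r/16$ and consider the loop without its stopping rule. Call $w$ bad if $M(w)>\Theta$. The projection does not increase the distance to $x^*$.

By Lemma~\ref{lem:debias}, at a point that is not bad, $\norm{w_k-x^*}^2$ increases by at most $\gamma^2$ in conditional expectation. At a bad point, $\inner{\E D_k}{w_k-x^*}\ge rW$. The expected change there is at most
\[
-2\gamma rW+16\gamma^2W=-16\gamma^2W\le-8\gamma^2\,\E[\sigma+1],
\]
and $\sigma+1$ is the number of copies drawn at $w_k$.

Sum over the first $I$ iterations. The expected number of copies drawn at bad points is at most $(R^2/\gamma^2+I)/8\le I/4$. These iterations include the first $I$ copies. Since $\iota$ is uniform and independent, copy $\iota$ is requested at a bad point with probability at most $1/4$.
\end{proof}

\begin{lemma}[Margin]\label{lem:margin}
Suppose Assumptions~\ref{as:cvx} and~\ref{as:block} hold. Put
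\[
M(w)=\max_\xi\frac{\norm{\nabla_\xi f(w)}}{p_\xi},\qquad \Theta=4K_0r\exp\big(4r\sqrt{K_1}\big).
\]
If $M(w)>\Theta$, then $\inner{\nabla f(w)}{w-x^*}\ge rM(w)$. Moreover, let $\lambda=(K_1R^2)^{1/5}\ge1$ and $r=\lambda/\sqrt{K_1}$. Then every $w\in B(x^0,R)$ with $\norm{\nabla f(w)}\le\Theta$ has $F(w)\le8e^{8\lambda}\beps$.
\end{lemma}

\begin{proof}
Let $\xi$ attain the maximum, and let $u$ have length $2r/p_\xi$ and direction $\nabla_\xi f(w)$. The function $f(x^*+U_\xi\,\cdot)$ has minimum $f^*$ at zero. It satisfies Assumption~\ref{as:glob} with constants $K_0p_\xi^2$ and $K_1p_\xi^2$. Proposition~\ref{prop:base}(ii) gives $F(x^*+U_\xi u)\le r\Theta$. By convexity and $F(w)\ge0$,
\[
r\Theta\ge\inner{\nabla f(w)}{x^*+U_\xi u-w}=2rM(w)-\inner{\nabla f(w)}{w-x^*}.
\]
This proves the first claim. For the second,
\[
F(w)\le2R\Theta=8(K_0/K_1)\lambda^{7/2}e^{4\lambda}\le8e^{8\lambda}\beps.\qedhere
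\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $\lambda$, $r$ and $\Theta$ from Lemma~\ref{lem:margin}. Run Algorithm~\ref{alg:init} with $Z(w)=U_\xi\nabla_\xi f(w)/p_\xi$, where $\xi\sim p$. It costs $O(R^2/r^2)=O(\lambda^3)$ queries. Then query its output $w$ until all blocks have appeared, which takes at most $\nu(1+\log n)$ queries in expectation.

Repeat these two operations until $\norm{\nabla f(w)}\le\Theta$. Since $\norm{\nabla f(w)}=\norm{\E Z(w)}\le M(w)$, each attempt succeeds with probability at least $3/4$.

We now know that $\norm{w-x^*}\le2R$ and $F(w)\le\Delta:=8e^{8\lambda}\beps$. Run Algorithm~\ref{alg:outer} from $w$ with radius $2R$ and the least allowed $T$, so that $T=O(\lambda)$. Use the sweep rule from the proof of Theorem~\ref{thm:block}. Repeat until a point is returned; each run succeeds with probability at least $15/16$. Finish with $\Base$ as before.

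The expected gap is at most $\eps$. The query bound follows from \eqref{eq:finish}, \eqref{eq:rounds} and $R\sqrt{K_1\lambda}=\lambda^3=(K_1R^2)^{3/5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unif}}

If $\kappa<1$, Proposition~\ref{prop:base}(ii) gives the gap bound $\eps+e^2H_0R^2$. Then $\Base$ alone uses $O(d(1+\sqrt Q))$ queries. So assume $\kappa\ge1$, and put $\lambda=\min\{\Lambda,\kappa^{1/5}\}\ge1$. The minimum in the theorem equals $\sqrt{\kappa\lambda}$.

A sweep of length $\ell$ misses each coordinate with probability at most $e^{-\ell/d}$. By Markov's inequality, at a point with gradient $g$,
\begin{equation}\label{eq:sweep}
\Pr\big(\norm{\tilde g-g}>t\norm g\big)\le t^{-2}e^{-\ell/d}\qquad(t>0).
\end{equation}
The method repeats the trial in Steps 1--4 independently until one trial produces an output.

\step{1. Initialization.}
If $\Lambda\le\kappa^{1/5}$, take $w=x^0$. Otherwise put $r=\lambda/\sqrt{H_1}$ and $\Theta=4H_0re^{4\lambda}$. Run Algorithm~\ref{alg:init} with margin $r/2$, where $Z(w)$ is a sweep of length $d$.

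Here $\norm{Z(w)}\le\norm{\nabla f(w)}$ and $\E Z(w)=c\nabla f(w)$, with $c=1-(1-1/d)^d\ge1/2$. Lemma~\ref{lem:margin}, applied with one block, verifies the hypotheses of Lemma~\ref{lem:init} for $M(w)=\norm{\nabla f(w)}$. The cost is $O(d\kappa^{3/5})=O(d\sqrt{\kappa\lambda})$.

In both cases $\norm{w-x^*}\le2R$. With probability at least $3/4$, also $F(w)\le\Delta:=8e^{8\lambda}\beps$.

\step{2. Gap reduction.}
Run Algorithm~\ref{alg:outer} from $w$ with radius $2R$ and the least allowed $T=O(\lambda)$. Use sweeps of length $\lceil d\log(64T/\theta^2)\rceil$ and keep them all. Abandon the trial if failure is reported.

The inequality $\norm{\tilde g-g}\le\frac\theta2\norm g$ implies accuracy. By \eqref{eq:sweep}, all sweeps are therefore accurate with probability at least $15/16$. Suppose $F(w)\le\Delta$. Then Lemma~\ref{lem:outer} and \eqref{eq:unlucky} show that, with probability at least $7/8$, we obtain $z$ with
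\begin{equation}\label{eq:good}
\norm{z-x^0}\le7R,\qquad\norm{\nabla f(z)}\le\Theta':=7\sqrt T\,\beps/R .
\end{equation}
By Lemma~\ref{lem:prox}, the cost is $O(d\sqrt{\kappa T}+dT\log T)$. This is $O(d\sqrt{\kappa\lambda})$ because $\lambda^3\le\sqrt{\kappa\lambda}$.

\step{3. Verification.}
Make a fresh sweep at $z$ of length
\[
\ell'=\big\lceil d\big(40\sqrt\kappa+\log(1+12800Q)\big)\big\rceil .
\]
Abandon the trial unless $\norm{z-x^0}\le7R$ and $\norm{\tilde g}\le\Theta'$. A point satisfying \eqref{eq:good} always passes. By \eqref{eq:sweep} with $t=1/2$, a point with $\norm{\nabla f(z)}>2\Theta'$ passes with probability at most $4e^{-\ell'/d}$. Call this event a \emph{false pass}.

\step{4. Final run.}
Put $\mu=\eps/(264R^2)$ and $\phi=F+\frac\mu2\norm{\cdot-z}^2$. Compute
\[
y=\Base(\phi,z,8R,16R\Theta',\mu R^2)
\]
with the constants $d^2(H_0+\eps H_1+\mu)$ and $d^2H_1$. Output $y$ if $\norm{y-z}\le12R$, and abandon the trial otherwise. As in \eqref{eq:finish}, the cost is $O(d\sqrt Q+d\sqrt\kappa\log T)$.

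Since $\norm{z-x^*}\le8R$, we have $\min\phi\le\phi(x^*)\le32\mu R^2\le\eps$. So the constants are valid, and the minimizer of $\phi$ lies in $B(z,8R)$. If the pass was not false, then $F(z)\le16R\Theta'$, and the gap bound is valid too. In that case, conditionally on the preceding steps,
\[
\E F(y)+\tfrac\mu2\E\norm{y-z}^2=\E\phi(y)\le33\mu R^2=\eps/8 .
\]
In particular, $\norm{y-z}>12R$ has conditional probability at most $66/144<1/2$.

\step{5. Accuracy and cost.}
A trial produces an output with probability at least $\frac34\cdot\frac78\cdot\frac12>\frac14$. Every output lies within $20R$ of $x^*$. By Proposition~\ref{prop:base}(ii), its gap is at most $400Q\eps e^{40\sqrt\kappa}$. Hence, for one trial,
\[
\E\big[F(y);\ \text{$y$ is output}\big]\le\frac\eps8+4e^{-\ell'/d}\cdot400Q\eps e^{40\sqrt\kappa}\le\frac\eps4 .
\]
The final point has the law of $y$ conditioned on being output, so $\E F(\hat x)\le\eps$. Each trial surely costs at most $N_0=O(d(1+\sqrt Q+\sqrt{\kappa\lambda}))$. More than $j$ trials are needed with probability at most $(3/4)^j$. \qed

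\subsection{Proof of Corollary~\ref{cor:full}}

The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound take $n=\nu=1$. Then $\Base$ is deterministic and no round is unlucky. The iterates of Algorithm~\ref{alg:init} are deterministic as well. By Lemma~\ref{lem:init}, one of those visited within the budget has $\norm{\nabla f(w)}\le\Theta$, and we return the first such iterate.

Use Theorem~\ref{thm:block} if $\Lambda\le\kappa^{1/5}$, and Theorem~\ref{thm:free} otherwise. This gives the deterministic bound $O(1+\sqrt Q+\min\{\sqrt{\kappa\Lambda},\kappa^{3/5}\})$. If $L\le\max\{50,\kappa^{1/5}\}$, then $\kappa^{3/5}=O(1+\kappa/L^2)$, and we are done.

Otherwise, run only the initialization, with $r=\min\{R,L/(8\sqrt{H_1})\}$ and $\Theta$ from Lemma~\ref{lem:margin}. It uses $O(1+\kappa/L^2)$ queries. Here $Q=\kappa/(e^L-e)\le2L^5e^{-L}$ and $L>50$, so
\[
F(w)\le2R\Theta\le8Q\eps e^{L/2}\le16L^5e^{-L/2}\eps\le\eps .
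\]
This completes the proof. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

\paragraph{Proof outline.}
We construct a smoothed maximum with two free parameters, the chain length $m$ and the displacement $s$. We bound its curvature and show that each query reveals at most one new direction. Two rescalings give the two terms of $m_*$. We then count queries for each method class. Throughout, $x^0=0$ and $m_*\ge1$.

\step{1. Construction.}
Let $s\ge4$, and let $m\ge1$ be an integer. Define
\[
\Gamma(u)=\int_0^u\big(1+\min\{t_+,s+1\}\big)\,dt,\qquad
q(\zeta)=\begin{cases}e^\zeta,&\zeta\le0,\\1+\zeta,&\zeta\ge0,\end{cases}
\qquad b=q\circ\Gamma .
\]
These functions are convex and increasing, with $1\le\Gamma'\le s+2$, $q'\le q$ and $b'\le b$. We have $b(u)=e^u$ for $u\le0$ and $b(u)=1+u+u^2/2$ on $[0,s+1]$. For $t>0$, let
\[
\psi(u,t)=\int_{-\infty}^{\Gamma(u)}\big(q(\zeta)-t\big)_+d\zeta
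=\max_{w\ge0}\int_0^w\big(q(\Gamma(u)-\zeta)-t\big)\,d\zeta .
\]
The second form shows that $\psi$ is jointly convex and nondecreasing in $u$. The first gives
\[
\partial_u\psi=\Gamma'(u)\big(b(u)-t\big)_+,\qquad
\partial_t\psi=-\big(\Gamma(u)-q^{-1}(t)\big)_+ .
\]
Thus $\psi$ and its gradient vanish when $b(u)\le t$. Put $\bar b(u)=b(\min\{u,s+1\})$. Checking the three ranges $u<0$, $0<u<s+1$ and $u>s+1$ gives, for almost every $u$,
\begin{equation}\label{eq:psi}
0\le\partial_u^2\psi\le\Gamma'b'+\Gamma''b\le3\bar b(u).
\end{equation}

Let $\beta=b(s)\ge13$, and set
\[
a_i=\frac1\beta\Big(\frac{\beta+1}{\beta-2}\Big)^{m-i}\quad(1\le i\le m),\qquad a_0=a_1 .
\]
Since $\beta-2\ge s^2/2$, we have $a_1\beta\le e^{6m/s^2}$. Fix $t_0$ with
\begin{equation}\label{eq:floor}
a_1e^{-s}\le t_0\le1/8 .
\end{equation}
Let $e_1,\dots,e_m$ be orthonormal, and put $D=4s\sqrt m+s$. Set $u_0(x)=2\norm x-D$, and $u_i(x)=s-\inner{e_i}x$ for $i\ge1$. Define
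\[
S(x,t)=t+\sum_{i=0}^ma_i\,\psi\big(u_i(x),t/a_i\big),\qquad
\Psi(x)=\min_{t\ge t_0}S(x,t).
\]
The function $\Psi$ is a partial minimum of a jointly convex function, so it is convex. At $x^\star=2s\sum_ie_i$, every $u_i$ equals $-s$. By \eqref{eq:floor}, $\Psi(x^\star)=t_0$. At the origin, the choice $t=a_1\beta$ makes every summand vanish. In summary,
\begin{equation}\label{eq:basic}
\min\Psi=\Psi(x^\star)=t_0,\qquad\norm{x^\star}=2s\sqrt m,\qquad\Psi(0)\le e^{6m/s^2}.
\end{equation}

Call $t\ge t_0$ \emph{admissible} at $x$ if $\partial_tS(x,t)\ge0$, that is, if
\[
\sum_{i}\big(\Gamma(u_i(x))-q^{-1}(t/a_i)\big)_+\le1 .
\]
The minimum defining $\Psi(x)$ is attained at the least admissible value $t(x)$, and $\Psi(x)\ge t(x)$. Every admissible $t$ satisfies
\begin{equation}\label{eq:adm}
t\ge a_i\,q\big(\Gamma(u_i(x))-1\big)\ge a_i\,b(u_i(x))/e\qquad\text{for all }i .
\end{equation}

\step{2. Smoothness.}
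Fix $x$ and $t=t(x)$. The function $S(\cdot,t)$ has a locally Lipschitz gradient. By \eqref{eq:psi} and orthonormality, the summands with $i\ge1$ together have curvature at most $3\max_ia_i\bar b(u_i(y))$ at a point $y$.

The summand with $i=0$ has the form $\chi(\norm y)$, and $\chi$ vanishes near zero by \eqref{eq:floor}. Its radial curvature $\chi''$ is at most $12a_0\bar b(u_0(y))$. Since $\bar b$ is nondecreasing, integration gives the same bound for its tangential curvature $\chi'(\norm y)/\norm y$.

On $B(x,1/2)$, each $u_i$ changes by at most $1$, so each $\bar b(u_i)$ grows by at most a factor $e$. Also $a_i\bar b(u_i(x))\le e\min\{\Psi(x),a_1\beta\}$, by \eqref{eq:adm} and $\bar b\le e\beta$. Now use $\Psi\le S(\cdot,t)$, Taylor's formula and $15e^2/2<64$. For $\norm h\le1/2$ we obtain
\begin{equation}\label{eq:smooth}
\Psi(x+h)\le\Psi(x)+\inner{\nabla_xS(x,t(x))}h+64\min\{\Psi(x),a_1\beta\}\norm h^2 .
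\end{equation}
A convex function with such an upper model is differentiable. Hence $\nabla\Psi(x)=\nabla_xS(x,t(x))$.

\step{3. Information revealed by a query.}
Let $\Psi_k$ be defined like $\Psi$, using only the summands $0,\dots,k$. Step~2 applies to it without change. Put $\eta=1/(s+2)$ and $D'=D+s+1$. Call $x$ \emph{$k$-blind} if $\norm x\ge D'$, or if $|\inner{e_i}x|\le\eta$ for all $k\le i\le m$. We claim that, for $1\le k\le m$ and every $k$-blind $x$,
\begin{equation}\label{eq:chain}
\Psi(x)=\Psi_k(x),\qquad\nabla\Psi(x)=\nabla\Psi_k(x),\qquad\Psi(x)-t_0\ge2/3 .
\end{equation}

Let $t$ be admissible for $\Psi_k$, so that \eqref{eq:adm} holds for $i\le k$. Suppose first that the inner products are small. Then $|\Gamma(u_i)-\Gamma(s)|\le1$ for $i\ge k$. Hence
\[
t\ge a_k(\beta-2)\ge\tfrac{11}{13},\qquad
a_k(\beta-2)\ge a_i(\beta+1)\ge a_ib(u_i)\quad(i>k).
\]
Suppose instead that $\norm x\ge D'$. Then $u_0-1\ge s+\norm x\ge u_i$ for $i\ge1$. Since $\Gamma'\ge1$,
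\[
t\ge a_0b(u_0-1)\ge\max\{1,a_ib(u_i)\}\qquad(i\ge1).
\]
In both cases the omitted summands and their gradients vanish at $(x,t)$. So $\Psi$ and $\Psi_k$ have the same admissible set, value and gradient at $x$. Finally, $\frac{11}{13}-\frac18\ge\frac23$. This proves \eqref{eq:chain}.

\step{4. Choice of the parameters.}
We take $m=m_*$ and $f(x)=3\eps\Psi(\alpha x)$. By \eqref{eq:chain}, $F(x)\ge2\eps$ whenever $\alpha x$ is $k$-blind for some $k\le m$. It remains to choose $s$, $t_0$ and $\alpha$ so that $f$ belongs to the class.

\smallskip\noindent\emph{Case $m=\lfloor2^{-12}\mathcal C\rfloor$.}
Take $s=\frac1{16}\sqrt{\kappa/m}$, $t_0=e^{-L}/3\le1/8$ and $\alpha=\sqrt{H_1}/8$. The three branches of $\mathcal C$ in \eqref{eq:C} give, in order,
\[
\frac{6m}{s^2}=\frac{1536m^2}\kappa\le\frac\Lambda9\le\log\frac{\Delta_0}{3\eps},\qquad
s^3\ge8m,\qquad s\ge4L\ge4 .
\]
The first chain uses $\Delta_0\ge4\eps$. The other two give $a_1e^{-s}\le e^{3s/4-s}/13\le t_0$, so \eqref{eq:floor} holds. By \eqref{eq:basic}, $F(0)\le\Delta_0$, and a minimizer has norm $2s\sqrt m/\alpha=R$. By \eqref{eq:smooth}, for $\norm h\le4/\sqrt{H_1}$ the quadratic coefficient of $f$ is at most
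\[
H_1f(x)=H_1F(x)+H_1\eps e^{-L}\le H_1F(x)+H_0 .
\]
This verifies Assumption~\ref{as:glob}.

\smallskip\noindent\emph{Case $m=\lfloor\sqrt Q/160\rfloor$.}
Take $s=\sqrt{24m}$, $t_0=1/8$ and $\alpha=\frac1{16}\sqrt{H_0/\eps}$. Then $a_1\beta\le e^{1/4}\le4/3$, so \eqref{eq:floor} holds and $F(0)\le4\eps$. A minimizer has norm $32\sqrt{24}\,m\sqrt{\eps/H_0}\le R$. By \eqref{eq:smooth}, the local quadratic coefficient of $f$ is at most $256\eps\alpha^2=H_0$. Thus $H_0\norm\cdot^2-f$ is locally convex, and hence convex. The upper model with coefficient $H_0$ therefore holds globally, which implies Assumption~\ref{as:glob}.

\step{5. First-order methods.}
Let $d\ge m+8m^2D'^2/\eta^2$, and draw $(e_1,\dots,e_m)$ uniformly among orthonormal systems. Consider an auxiliary run in which query $k$ is answered using $\Psi_k$ in place of $\Psi$. For $k\le m$, let $x_k$ be $\alpha$ times the $k$-th query, or $\alpha$ times the output if the method has already stopped. Then $x_k$ depends only on the method's random seed and on $e_1,\dots,e_{k-1}$.

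Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. If $\norm{x_k}\le D'$, Chebyshev's inequality gives
\[
\Pr\big(|\inner{e_i}{x_k}|>\eta\big)\le\frac{D'^2}{\eta^2(d-m)}\le\frac1{8m^2}.
\]
So, with probability at least $7/8$, every $x_k$ is $k$-blind. On that event, \eqref{eq:chain} shows by induction that the auxiliary and true runs agree. If moreover $N<m$, the output has gap at least $2\eps$.

By Markov's inequality, a gap of at least $2\eps$ has probability at most $1/2$. Hence $\Pr(N<m)\le\frac12+\frac18$, and $\E N\ge3m/8$. This is an average over the orthonormal system, so it holds for some fixed system. This proves (i).

\step{6. Uniformly sampled coordinate methods.}
Let the $e_i$ be the first $m$ standard basis vectors. Let $j_k$ be the largest index at which a nonzero partial derivative has been seen in the first $k$ queries, capped at $m$, with $j_k=0$ if there is none.

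Suppose $j_k=j<m$. The next query is supported on the first $j$ coordinates, so its rescaling $x$ is $(j+1)$-blind. By \eqref{eq:chain}, the gradient there lies in the span of $x,e_1,\dots,e_{j+1}$. Thus $j_k$ increases by at most one, and only if coordinate $j+1$ is drawn. It follows that
\[
\E j_N\le\sum_{k\ge1}\frac{\Pr(N\ge k)}d=\frac{\E N}d .
\]
If $j_N<m$, the rescaled output is $m$-blind, and the output has gap at least $2\eps$. Hence $\Pr(j_N=m)\ge1/2$, and $\E N\ge dm/2$. This proves (ii). \qed

\end{document}
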